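\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}_\Delta}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\wtW}{\widetilde{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{The Optimal Price of History-Adaptive Virtual Noise in Generalization Bounds for Stochastic Gradient Descent}}
\author{Claude}
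\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual perturbation analysis bounds the generalization error of stochastic gradient descent (SGD) by adding noise to the iterates inside the proof. In its original form, the noise covariance must be fixed before training. A recent extension lets it depend on the optimization history, at an additive cost that can be of the order of the dimension $d$ at each of the $T$ steps.

We determine the true price of this adaptivity. Suppose that the covariances are block diagonal with blocks of size at most $b$, and exceed a deterministic floor by a factor of at most $K$. Otherwise they may depend on the data in any way. We construct a non-Gaussian virtual noise for which the fixed-noise information bound holds in the adaptive geometry, with no covariance-comparison cost, up to a factor of order
\[
\min\bigl\{K,\ b\log(1+K/b)+\log\log(dT)\bigr\}.
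\]
This factor is optimal among all centered noise laws, even for predictable covariances. Its middle term is forced by the generalization error of one-pass SGD itself. Leaving the Gaussian family is necessary: with Gaussian noise the cost-free bound is false already for $K=2$, and every symmetric noise pays a factor of order $K$. For uniformly smooth losses we also treat arbitrary covariance families, and show that the price is a squared Gaussian width, up to an additive logarithm.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

An algorithm whose output $W$ carries little information about its sample $S$ of size $n$ cannot overfit much. For $R$-sub-Gaussian losses,
\begin{equation}\label{eq:xr}
|\gen(W,S)|\le\sqrt{2R^2I(W;S)/n}
\end{equation}
\cite{russo,xu}. The inequality says little about SGD directly, since a noiseless iterate can determine the whole sample.

\subsection{Virtual Perturbations for SGD}

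Neu, Dziugaite, Haghifam and Roy \cite{neu} apply \eqref{eq:xr} to an auxiliary path. Alongside $W_{t+1}=W_t-\eta_tG_t$ they run
\[
\wtW_{t+1}=\wtW_t-\eta_tG_t+\eps_t,\qquad \eps_t\sim\N(0,\Sigma_t),
\]
and obtain
\begin{equation}\label{eq:clean}
|\gen(W_T,S)|\le\sqrt{\frac{4R^2}{n}\sum_{t}\eta_t^2\,\E[V_t+\Gamma_t]}+\cR .
\end{equation}
The gradient deviation $V_t$ and the gradient sensitivity $\Gamma_t$ are measured in the norm given by $\Sigma_t^{-1}$. The penalty $\cR$ is the effect of the noise on the final gap. A good covariance is therefore large where the gradients deviate and small where the loss is curved. Both sets of directions vary from run to run, but \eqref{eq:clean} requires deterministic $\Sigma_t$. Neu et al.\ single this out as an important limitation.

\subsection{Limitation: The Covariance-Comparison Cost}

Partohaghighi \cite{parto} allows $\Sigma_t$ to be \emph{predictable}, that is, a function of the past of the real trajectory. Examples are the diagonal statistics kept by AdaGrad and Adam \cite{duchi,kingma}. The resulting bound measures $V_t$ and $\Gamma_t$ with a reference covariance $\Sigma_t^{\rm ref}$ that has no direct access to the sample, and adds
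\[
\sum_t\E\,\KL\bigl(\N(0,\Sigma_t)\,\|\,\N(0,\Sigma_t^{\rm ref})\bigr)
\]
to the information. If a constant fraction of the variances miss their reference values by a constant factor, this sum has order $dT$, and the bound is vacuous for $d\ge n$. The form \eqref{eq:clean} is recovered only when $\Sigma_t$ can be computed from the virtual path and sample-independent randomness.

This leaves the main question open. Can one work in the geometry of a data-dependent $\Sigma_t$ itself, and what must be paid for doing so?

\subsection{Our Approach: Skewed Noise with Decoys}

The usual curvature estimates of $\Gamma_t$ and $\cR$ use only the first two moments of the noise. We therefore treat $\Sigma_t$ as an upper bound on the covariance and choose the noise law freely.

Consider one coordinate, with increment $x$ and allowed variance $\sigma^2\gg x^2$. With probability $\lambda\approx x^2/\sigma^2$, the virtual path moves by about $x/\lambda$. Otherwise it makes a \emph{decoy} move, drawn from a fixed heavy-tailed law. The move has mean $x$ and variance at most $\sigma^2$. It depends on the data only with probability $\lambda$, so the information it reveals about both $x$ and $\sigma$ scales with $x^2/\sigma^2$. Locating a true move among $dT$ positions would ordinarily cost $\log(dT)$. The decoys hide the true moves and reduce the dependence on $dT$ to $\log\log(dT)$.

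\subsection{Contributions}

Our results are stated in terms of
\begin{equation}\label{eq:kappa}
\kappa(b,K,m)=\min\bigl\{K,\ b\log(1+K/b)+\log\log_2(4m)\bigr\}.
\end{equation}

\begin{itemize}
\item \textbf{A bound without covariance comparison.} For blocks of size $b$ and dynamic range $K$, \eqref{eq:clean} holds in the adaptive geometry with its information term multiplied by $O(\kappa(b,K,dT))$, up to an additive term of that same order (Theorem~\ref{thm:upper}). Predictability is not needed. With high probability the bound holds for all such covariance sequences at once.

\item \textbf{Matching lower bounds.} No centered noise achieves a smaller factor, even for predictable covariances (Theorem~\ref{thm:lower}). The term $b\log(1+K/b)$ is needed in any valid generalization bound of this form, however it is proved (Theorem~\ref{thm:gen}).

\item \textbf{Failure of Gaussian noise.} With Gaussian noise and predictable diagonal covariances, the right side of \eqref{eq:clean} can be arbitrarily small while the left side is at least $2/5$. Every symmetric noise pays a factor of order $K$ (Theorem~\ref{thm:gauss}).

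\item \textbf{Arbitrary covariance families.} Under uniform smoothness only the total variance of the noise enters the penalty. The price of adapting within any family $\cS$ is then the square of $\E\sup_{\Sigma\in\cS}(g^\top\Sigma g/\Tr\Sigma)^{1/2}$, with $g$ standard Gaussian, up to constants and an additive logarithm (Theorem~\ref{thm:width}).
\end{itemize}

Thus, apart from the iterated logarithm, learning all the eigenvalues of the noise from the data costs $\log K$. Learning unrestricted eigenvectors in high dimension costs $K$, which cancels the largest possible gain.

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the results and proves the main upper bound. Sections~\ref{sec:cases} and~\ref{sec:penalty} give examples and control the penalty. Section~\ref{sec:discussion} describes the limits of the results. The appendices prove the lower bounds and the Gaussian-width theorem.

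\section{Related Work}\label{sec:related}

\subsection{Virtual Perturbation Analysis}

Pensia, Jog and Loh \cite{pensia} introduced the stepwise information analysis of noisy iterative algorithms. Neu et al.\ \cite{neu} transferred it to SGD, and Wang and Mao \cite{wang} tightened the trajectory term. The closest work to ours is \cite{parto}, from which we take the question and the reference-kernel formulation. Peng et al.\ \cite{peng} shift the trajectory by an ``omniscient'' perturbation that depends on the whole run, and then bound the information using independent Gaussian noise. Sefidgaran et al.\ \cite{sefid} allow general surrogates through rate--distortion theory. The freedom to use a data-dependent surrogate is therefore known. Our contribution is the optimal relation between its information and a data-dependent covariance. The lower bounds of \cite{haghifam,livni} address a different issue, namely whether information bounds attain minimax rates in convex optimization.

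\subsection{Data-Dependent Noise Scales}

PAC-Bayes analyses meet the same obstacle. Tsuzuku, Sato and Sugiyama \cite{tsuzuku} tune Gaussian prior variances after training and pay an additive cost for each one. For that reason they share variances along rows and columns. In differential privacy, Nikolov and Tang \cite{nikolov} show that Gaussian noise is nearly optimal among unbiased mechanisms for worst-case error. Our constraint varies with the private input, and the answer is different.

\subsection{Unbiased Compression and Chaining}

Sending $x/\lambda$ with probability $\lambda$ is the idea behind Maurey's empirical method \cite{pisier} and unbiased gradient sparsification \cite{wangni}. It also resembles flash signaling \cite{verdu}. Daniely and Granot \cite{daniely} derive generalization bounds from short unbiased descriptions. Our decoys play the role of the privacy blanket of Balle et al.\ \cite{balle}. For general families we combine Talagrand's majorizing measure theorem \cite{talagrand} with randomized telescoping in the style of Rhee and Glynn \cite{rhee}. Our generalization lower bounds use the hypercube distribution of Shalev-Shwartz et al.\ \cite{shalev}.

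\section{Preliminaries and Problem Setup}\label{sec:setup}

\subsection{Data, Loss, and SGD Dynamics}

The sample $S=(Z_1,\dots,Z_n)$ is i.i.d. The loss $\ell(w,z)$ is differentiable in $w\in\R^d$, and $\ell(w,Z)$ is $R$-sub-Gaussian for each $w$. Let $L$ and $L_S$ be the population and empirical risks, and put
\[
F=L-L_S,\qquad \gen(W,S)=\E F(W),\qquad \bar g(w)=\E\nabla\ell(w,Z).
\]
SGD starts at a deterministic $W_1$ and sets $W_{t+1}=W_t-\eta_tG_t$ for $1\le t<T$. Here $G_t$ is a minibatch gradient at $W_t$ and the step sizes are deterministic. A random initialization is handled by conditioning on it.

Let $\cH$ be the sigma-field generated by $S$ and the entire real run. We write $\|x\|_A^2=x^\top Ax$, and $c,C$ for positive absolute constants. The expectations in our upper bounds are assumed finite.

\subsection{Budgets and Virtual Noise}

A \emph{budget} is a sequence of $\cH$-measurable positive definite matrices $\Sigma_t$. It is \emph{predictable} if $\Sigma_t$ is a function of $W_1,\dots,W_t$ and the minibatches before step $t$.

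\begin{definition}[Structured budget]
Let $K\ge1$. A budget is \emph{$(b,K)$-structured} if there are deterministic matrices $\Sigma_t^0\succ0$ with
\[
\Sigma_t^0\preceq\Sigma_t\preceq K\Sigma_t^0,
\]
and all these matrices are block diagonal for a fixed partition of the coordinates into blocks of size at most $b$.
\end{definition}

\begin{definition}[Virtual noise]\label{def:noise}
A \emph{virtual noise} for the budget is a sequence $\eps_t$ such that, with $\cG_t=\cH\vee\sigma(\eps_1,\dots,\eps_{t-1})$,
\[
\E[\eps_t\mid\cG_t]=0,\qquad \E[\eps_t\eps_t^\top\mid\cG_t]\preceq\Sigma_t .
\]
\end{definition}

The Gaussian perturbations of \cite{neu,parto} are examples. Put $\xi_t=\sum_{k<t}\eps_k$, $\Sigma_{1:t}=\sum_{k<t}\Sigma_k$ and $\wtW_t=W_t+\xi_t$. Martingale increments are orthogonal, so
\begin{equation}\label{eq:moments}
\E[\xi_t\mid\cH]=0,\qquad \E[\xi_t\xi_t^\top\mid\cH]\preceq\Sigma_{1:t}.
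\end{equation}

\subsection{Gradient Deviation and Sensitivity}

The quantities in \eqref{eq:clean} are
\begin{gather*}
V_t=\|G_t-\bar g(W_t)\|^2_{\Sigma_t^{-1}},\qquad
\Gamma_t=\E\bigl[\|\bar g(\wtW_t)-\bar g(W_t)\|^2_{\Sigma_t^{-1}}\mid\cH\bigr],\\
\cR=\bigl|\E[F(W_T)-F(\wtW_T)]\bigr|.
\end{gather*}
We combine the first two in the \emph{energy}
\[
\widehat U=\sum_{t<T}\eta_t^2\,\E\bigl[\|G_t-\bar g(\wtW_t)\|^2_{\Sigma_t^{-1}}\mid\cH\bigr]\le2\sum_{t<T}\eta_t^2(V_t+\Gamma_t),\qquad U=\E\widehat U .
\]
For a deterministic budget, Gaussian noise gives $I(\wtW_T;S)\le U/2$. The \emph{price of adaptivity} for a class of budgets is the least factor $\kappa$ such that some virtual noise always gives $I(\wtW_T;S)\le\kappa(1+U)$.

\section{Main Theoretical Results}\label{sec:main}

\subsection{One-Step Relative-Entropy Bounds}

\begin{lemma}[Decoy inequality]\label{lem:decoy}
Let $P',Q',Q$ be probability measures with $Q\ge pQ'$ for some $p>0$. For $0<\lambda\le1$,
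\[
\KL\bigl((1-\lambda)Q+\lambda P'\,\|\,Q\bigr)\le\lambda\bigl[\KL(P'\|Q')+\log(1+\lambda/p)\bigr].
\]
\end{lemma}

\begin{proof}
We may assume that $\KL(P'\|Q')<\infty$. Let $f=dP'/dQ'$, and let $h$ be the density of the mixture with respect to $Q$. Then $h\le1+\lambda f/p$, and the left side equals
\[
(1-\lambda)\int\log h\,dQ+\lambda\int\log h\,dP'.
\]
The first term is absent if $\lambda=1$, and is otherwise nonpositive by Jensen's inequality. In the second, $\log h\le\log f+\log(1/f+\lambda/p)$. Since $\int f^{-1}dP'\le1$, another use of Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}[One reference law for all covariances]\label{lem:block}
Let $1\le\beta\le K$ and $J\ge0$, with $\beta,J$ integers. There are a law $Q$ on $\R^\beta$ and a measurable family of laws $P_{x,\Sigma}$, for $x\in\R^\beta$ and $I\preceq\Sigma\preceq KI$, such that $P_{x,\Sigma}$ has mean $x$, has covariance at most $\Sigma$, and satisfies
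\[
\KL(P_{x,\Sigma}\|Q)\le\bigl(21\|x\|_{\Sigma^{-1}}^2+5\cdot2^{-J}\bigr)\bigl(\beta\log(1+K/\beta)+\log(J+1)\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Construction.} Let $a=1+K/\beta\ge2$. For $0\le j\le J$ put $\lambda_j=2^{-j}$ and $p_j=\lambda_j/(4a(J+1))$. Define
\[
Q=\sum_{j=0}^Jp_j\,\N\Bigl(0,\frac{a}{\lambda_j}I\Bigr)+\Bigl(1-\sum_{j=0}^Jp_j\Bigr)\delta_0 .
\]
This law is centered and has covariance $I/4$. Let $u=\|x\|^2_{\Sigma^{-1}}$, and let $\lambda=\lambda_j$ be the smallest of these levels that is at least $\min\{1,2u\}$. Then $\lambda\le4u+2^{-J}$. Set
\[
P_{x,\Sigma}=(1-\lambda)Q+\lambda P',\qquad P'=\N\Bigl(\frac x\lambda,\frac1{4\lambda}I\Bigr).
\]

\emph{Step 2: Moments.} The mean is $x$, and the covariance is
\[
\tfrac14(2-\lambda)I+(1/\lambda-1)xx^\top .
\]
The first term is at most $\Sigma/2$. The second vanishes if $\lambda=1$. Otherwise $\lambda\ge2u$, and $xx^\top\preceq u\Sigma$ shows that it is at most $\Sigma/2$.

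\emph{Step 3: Relative entropy.} Let $Q'=\N(0,aI/\lambda)$. Since $\|x\|^2\le Ku$ and $K/a\le\beta$,
\[
\KL(P'\|Q')\le\frac\beta2\log(4a)+\frac{\|x\|^2}{2\lambda a}\le\frac32\beta\log a+\frac{\beta u}{2\lambda}.
\]
Also $\log(1+\lambda/p_j)\le\log(5a(J+1))\le\frac72\log a+\log(J+1)$. By Lemma~\ref{lem:decoy},
\[
\KL(P_{x,\Sigma}\|Q)\le(5\lambda+u)\bigl(\beta\log a+\log(J+1)\bigr).
\]
Now use $\lambda\le4u+2^{-J}$.
\end{proof}

\subsection{Mutual-Information Decomposition}

\begin{lemma}\label{lem:chain}
Suppose that for each $t$ there are a deterministic law $Q_t$ and measurable laws $P^t_{x,\Sigma}$ with mean $x$ such that
\[
\KL(P^t_{x,\Sigma}\|Q_t)\le A\|x\|^2_{\Sigma^{-1}}+B/T
\]
for all $x$ and all permitted values $\Sigma$ of $\Sigma_t$. Define recursively
\[
x_t=-\eta_t\bigl(G_t-\bar g(\wtW_t)\bigr),\qquad Y_t\mid\cG_t\sim P^t_{x_t,\Sigma_t},\qquad \eps_t=Y_t-x_t .
\]
Then there is a law $\Pi$, depending on neither the sample nor the budget, with
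\[
\KL(P_{\wtW_T\mid\cH}\|\Pi)\le A\widehat U+B .
\]
In particular, $I(\wtW_T;S)\le AU+B$.
\end{lemma}

\begin{proof}
By construction, $\wtW_{t+1}=\wtW_t-\eta_t\bar g(\wtW_t)+Y_t$. Let $\Pi$ be the law of the endpoint of this recursion when the $Y_t$ are independent with laws $Q_t$. Data processing and the chain rule for $(Y_1,\dots,Y_{T-1})$, conditionally on $\cH$, give the first claim. The second follows from
$I(\wtW_T;S)\le\E\KL(P_{\wtW_T\mid S}\|\Pi)\le\E\KL(P_{\wtW_T\mid\cH}\|\Pi)$.
\end{proof}

\subsection{Main Bound without Covariance Comparison}

\begin{theorem}[Adaptive virtual perturbation bound]\label{thm:upper}
Let $\kappa=\kappa(b,K,dT)$. Every $(b,K)$-structured budget has a virtual noise with
\[
I(\wtW_T;S)\le\kappa\,(21U+5).
\]
For this noise,
\begin{equation}\label{eq:main}
|\gen(W_T,S)|\le\sqrt{\frac{2R^2\kappa}{n}\Bigl(5+42\sum_{t<T}\eta_t^2\,\E[V_t+\Gamma_t]\Bigr)}+\cR .
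\end{equation}
Moreover, fix the partition, the floors $\Sigma_t^0$ and $K$. With probability at least $1-\delta$, simultaneously for all corresponding budgets,
\begin{equation}\label{eq:hp}
\bigl|\E[F(\wtW_T)\mid\cH]\bigr|\le2R\sqrt{\frac{\kappa(21\widehat U+5)+\log(2/\delta)}{n}} .
\end{equation}
\end{theorem}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:chain} with $A=21\kappa$ and $B=5\kappa$, using laws of covariance at most $\Sigma$. The change of variables $(\Sigma_t^0)^{-1/2}$ preserves the blocks, relative entropy and $\|x\|_{\Sigma^{-1}}$. We may therefore assume $\Sigma_t^0=I$.

If $\kappa=K$ or $K<b$, take $P^t_{x,\Sigma}=\N(x,I)$ and $Q_t=\N(0,I)$. The relative entropy is at most $K\|x\|^2_{\Sigma^{-1}}/2$. This suffices, because $b\log(1+K/b)\ge K\log2$ when $K<b$.

Otherwise apply Lemma~\ref{lem:block} independently in each block, with $J=\lceil\log_2(dT)\rceil$. The function $\beta\mapsto\beta\log(1+K/\beta)$ is increasing, $J+1\le\log_2(4dT)$, and there are at most $d$ blocks. Summing over the blocks gives the hypothesis.

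The information bound follows, and \eqref{eq:xr} applied to $\wtW_T$ gives \eqref{eq:main}.

For \eqref{eq:hp} we use the standard PAC-Bayes argument. Sub-Gaussianity gives $\E\exp(nF(w)^2/(4R^2))\le\sqrt2$ for each $w$. By Markov's inequality, $\int\exp(nF^2/(4R^2))\,d\Pi\le2/\delta$ with probability at least $1-\delta$. On this event, the Donsker--Varadhan and Jensen inequalities give
\[
\Bigl(\int F\,dP\Bigr)^2\le\frac{4R^2}{n}\bigl(\KL(P\|\Pi)+\log(2/\delta)\bigr)
\]
for every law $P$. Take $P=P_{\wtW_T\mid\cH}$.
\end{proof}

\begin{remark}[Other algorithms]\label{rem:other}
The proof never uses that $G_t$ is a gradient, so it covers the updates of any algorithm, including Adam. In the definition of $\widehat U$, the drift $\bar g(\wtW_t)$ may be replaced by any fixed function of the virtual past, such as zero.
\end{remark}

\begin{remark}[Unbounded range]
Given any integrable block-diagonal budget, use $\Sigma_t+\E\Sigma_t$ with floor $\E\Sigma_t$. This doubles the expected budget. Markov's inequality for $\sum_t\Tr((\E\Sigma_t)^{-1}\Sigma_t)$ shows that $K=1+dT/\delta$ is valid with probability at least $1-\delta$. Hence \eqref{eq:hp} holds with probability at least $1-2\delta$ and $\kappa=O(b\log(dT/\delta))$.
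\end{remark}

\subsection{Matching Lower Bounds}

An \emph{instance} consists of a data distribution, a bounded $C^\infty$ loss with $L\equiv0$, an SGD schedule and a predictable budget. On an instance, $\Gamma_t=0$, and $U=\sum_t\eta_t^2\E V_t$ does not depend on the noise. Below, $K_0$ is an absolute constant.

\begin{theorem}[The price is optimal]\label{thm:lower}
Let $K\ge K_0$, $d\ge(40K)^2$ and $1\le b\le d$. There is an instance in $\R^d$ with a $(b,K)$-structured budget, $T\le d$ and $U\ge1/2$, on which every virtual noise satisfies
\[
I(\wtW_T;S)\ge c\,\kappa(b,K,dT)\,(1+U).
\]
\end{theorem}

The term $b\log(1+K/b)$ reflects real overfitting.

\begin{theorem}[Lower bound on the generalization error]\label{thm:gen}
Let $K\ge K_0$, let $k\ge1$ be an integer, and let $d\ge kK+1$ and $1\le b\le d$. There is an instance of one-pass SGD in $\R^d$, with $|\ell|\le1$, $T\le d$ and a $(b,K)$-structured budget, such that
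\[
n\ge c\,k\,b\log(1+K/b),\qquad k\le U\le Ck,\qquad \gen(W_T,S)\ge2/5,
\]
and every virtual noise has $\cR\le1/10$.
\end{theorem}

Consequently, an inequality $|\gen(W_T,S)|\le\sqrt{\kappa'R^2(1+U)/n}+\cR$ for this class of budgets requires $\kappa'\ge c\,b\log(1+K/b)$, whatever noise is used. Since $k$ is arbitrary, this cost must multiply the energy and cannot just be added to it. Theorems~\ref{thm:lower} and~\ref{thm:gen} are proved in Appendices~\ref{app:info} and~\ref{app:gen}.

\subsection{Failure of Gaussian and Symmetric Noise}

\begin{theorem}\label{thm:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge2$ and $0<\alpha<1$, there is an instance of one-pass SGD in dimension $O(n\log(n/\alpha))$, with $|\ell|\le1$ and a $(1,2)$-structured budget, for which $\gen(W_T,S)\ge2/5$, while the noise $\eps_t\mid\cG_t\sim\N(0,\Sigma_t)$ gives
\[
\sum_t\eta_t^2\,\E[V_t+\Gamma_t]\le\alpha,\qquad\cR\le\alpha .
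\]
\item[(b)] For $K\ge2$ and $d\ge2K$, there is an instance with a $(1,K)$-structured budget and $U\ge1/2$ on which $I(\wtW_T;S)\ge KU/144$ for every virtual noise such that $\xi_T$ is symmetric given $\cH$.
\end{enumerate}
\end{theorem}

Part (a) shows that the covariance cost in \cite{parto} cannot be dropped, or replaced by a multiplicative factor, while the noise remains $\N(0,\Sigma_t)$. Part (b) shows that in the worst case no symmetric noise improves on the fixed choice $\N(0,\Sigma_t^0)$ by more than a constant. For diagonal budgets, Theorem~\ref{thm:upper} lowers this factor $K$ to $O(\log K+\log\log(dT))$.

\subsection{Arbitrary Covariance Families}

If $L$ and $L_S$ are $\mu$-smooth, then $\cR\le\mu\,\E\|\xi_T\|^2$ for every conditionally centered noise, as in \cite{neu,parto}. In that setting it is natural to constrain only the total variance. A \emph{trace noise} satisfies Definition~\ref{def:noise} with the covariance condition replaced by
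\[
\E[\|\eps_t\|^2\mid\cG_t]\le\Tr\Sigma_t .
\]
It still gives $\cR\le\mu\,\E\Tr\Sigma_{1:T}$.

Let $\cS$ be any nonempty set of positive definite matrices that is closed under positive scaling. Define
\[
\omega(\cS)=\E\sup_{\Sigma\in\cS}\sqrt{\frac{g^\top\Sigma g}{\Tr\Sigma}},\qquad g\sim\N(0,I_d).
\]

\begin{theorem}[The price as a Gaussian width]\label{thm:width}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\Sigma_t\in\cS$ and $\rho_t\le\Tr\Sigma_t\le K\rho_t$ for deterministic $\rho_t>0$. Then some trace noise satisfies
\[
I(\wtW_T;S)\le C\bigl(\omega(\cS)^2+\log(T\log_2(2K))\bigr)(1+U).
\]
\item[(b)] For every $\cS$ there is an instance with $T=3$, $\Sigma_t\in\cS$ and $\Tr\Sigma_t=1$, on which every trace noise satisfies $I(\wtW_T;S)\ge\omega(\cS)^2(1+U)/72$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:width}. It goes through Lemma~\ref{lem:chain}, so the analogues of \eqref{eq:main} and \eqref{eq:hp} hold as well.

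\section{Special Cases and Recovering Existing Bounds}\label{sec:cases}

\subsection{Fixed Covariances}

For $K=1$ the construction is Gaussian and gives $I(\wtW_T;S)\le U/2$. This recovers \eqref{eq:clean}.

\subsection{Adam-Like Diagonal Covariances}

Consider diagonal budgets with entries $\lambda_0+\rho^2\sqrt{v_{t,j}}$, where $v_t$ is a moving average of squared gradients, as proposed in \cite{parto}. If the gradient entries are bounded by $G$, Theorem~\ref{thm:upper} applies with $b=1$ and $K=1+\rho^2G/\lambda_0$. No synchronization certificate is required.

The gain from adapting can be polynomial in $d$. Suppose that $G_t-\bar g(W_t)=\pm e_j$ for a uniformly random coordinate $j$. The budget $\sigma^2(I+(d-1)e_je_j^\top)$ has trace at most $2d\sigma^2$ and gives $V_t=1/(d\sigma^2)$. Every deterministic $\Sigma$ of the same trace gives $\E V_t=\Tr(\Sigma^{-1})/d\ge1/(2\sigma^2)$. The deviation term thus falls by a factor of at least $d/2$, at a price $O(\log d+\log\log(dT))$.

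\subsection{Matrix Preconditioner Geometries}

Table~\ref{tab:width} evaluates $\omega(\cS)$ for common families, including those used by Shampoo \cite{gupta}. In the Kronecker rows, $g$ is reshaped as a $p\times q$ matrix, $A$ is $p\times p$, and $B$ is $q\times q$. The last column uses standard estimates for Gaussian maxima and operator norms. Under uniform smoothness, a full preconditioner on the shorter side of a weight matrix has the same price as a scalar one, up to constants, although it has about $p^2/2$ free parameters.

\begin{table}[ht]
\centering
\caption{The price in Theorem~\ref{thm:width}, up to constants and the additive logarithm.}\label{tab:width}
\smallskip
\begin{tabular}{lll}
\toprule
Family $\cS$ & $\sup_{\Sigma}g^\top\Sigma g/\Tr\Sigma$ & $\omega(\cS)^2$\\
\midrule
Scalar & $\|g\|^2/d$ & $1$\\
Diagonal & $\|g\|_\infty^2$ & $\log(2d)$\\
Blocks of size $b$ & $\max_i\|g_i\|^2$ & $b+\log(d/b)$\\
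$A\otimes I_q$ & $\|g\|_{\rm op}^2/q$ & $1+p/q$\\
$A\otimes B$ & $\|g\|_{\rm op}^2$ & $p+q$\\
Unrestricted & $\|g\|^2$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Controlling the Sensitivity Penalty}\label{sec:penalty}

\subsection{Control through Curvature}

By \eqref{eq:moments}, the usual second-moment estimates hold for every virtual noise. If $\bar g$ is $\mu$-Lipschitz, then $\Gamma_t\le\mu^2\Tr\Sigma_{1:t}/\lambda_{\min}(\Sigma_t)$. If $L$ is quadratic, then $\Gamma_t$ is at most its value under Gaussian noise.

The penalty can be controlled by curvature that depends on the run. Call an $\cH$-measurable $H\succeq0$ an \emph{envelope} if
\[
|F(W_T+v)-F(W_T)-\langle\nabla F(W_T),v\rangle|\le\tfrac12\|v\|_H^2\qquad\text{for all }v.
\]

\begin{proposition}\label{prop:env}
For every envelope $H$ and every virtual noise,
\[
\bigl|\E[F(\wtW_T)\mid\cH]-F(W_T)\bigr|\le\tfrac12\Tr(H\Sigma_{1:T}).
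\]
If $|F|\le B$, and $F$ is $C^2$ with $-H_0\preceq\nabla^2F\preceq H_0$ on the ellipsoid $\{W_T+v:\|v\|_M\le1\}$, then $H_0+6BM$ is an envelope.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:moments}. For the second, Taylor's theorem handles $\|v\|_M\le1$. Let $r=\|v\|_M>1$. Expanding $F$ at $W_T\pm v/r$ and subtracting gives $|\langle\nabla F(W_T),v\rangle|\le rB+\|v\|_{H_0}^2/(2r)$. The remainder is therefore at most $2B+rB+\frac12\|v\|^2_{H_0}\le3Br^2+\frac12\|v\|^2_{H_0}$.
\end{proof}

\subsection{Optimizing the Geometry after Training}

\begin{corollary}
Fix a partition into blocks of size at most $b$, and numbers $\rho>0$ and $K\ge2$. Let $\kappa=\kappa(b,K,2d)$, and let $D=W_T-W_1$ have blocks $D_i$. With probability at least $1-\delta$, if $\|D\|^2\le K\rho^2$, then every envelope $H$ satisfies
\[
|F(W_T)|\le C\Bigl(\frac{R^2\kappa}{n}\Bigr)^{1/3}\Bigl(\sum_i\|D_i\|_{H_{ii}}\Bigr)^{2/3}+CR\sqrt{\frac{\kappa+\log(2/\delta)}{n}}+\frac{\rho^2}{2}\Tr H .
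\]
\end{corollary}

\begin{proof}
View training as a single step with zero drift (Remark~\ref{rem:other}), and let $A=\sum_i\|D_i\|_{H_{ii}}$. For $\tau>0$, give block $i$ the budget $\rho^2I+c_iD_iD_i^\top$, where
\[
c_i=\min\bigl\{\tau/\|D_i\|_{H_{ii}},\ (K-1)\rho^2/\|D_i\|^2\bigr\},
\]
and $c_i=0$ if $D_i=0$. Its energy is
\[
\frac{\|D_i\|^2}{\rho^2+c_i\|D_i\|^2}\le\frac{\|D_i\|_{H_{ii}}}{\tau}+\frac{\|D_i\|^2}{K\rho^2}.
\]
Hence $\widehat U\le A/\tau+1$, while $\Tr(H\Sigma)\le\rho^2\Tr H+\tau A$. Combine \eqref{eq:hp} with Proposition~\ref{prop:env}. Since \eqref{eq:hp} holds for all budgets at once, we may then minimize over $\tau$.
\end{proof}

For $b=1$ the sum is $\sum_j|D_j|\sqrt{H_{jj}}$, a per-parameter version of the normalized sharpness of \cite{tsuzuku}. With deterministic $H$, bounds of this $\ell_1$ type follow from Maurey's method. Here $H$ may be chosen after training.

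\section{Discussion: Predictability and Scope}\label{sec:discussion}

\subsection{The Role of Predictability}

Our upper bounds allow $\Sigma_t$ to depend on the current minibatch and on the future, while our lower bounds use predictable budgets. Predictability therefore changes the worst-case price in Theorem~\ref{thm:upper} by at most a constant factor, in the range covered by Theorem~\ref{thm:lower}. The price is set by how many directions the covariance can select and how strongly it can stretch them.

\subsection{What Is Still Not Covered}

The terms $\Gamma_t$ and $\cR$ in \eqref{eq:main} refer to our noise. They cannot be estimated by sampling Gaussian perturbations, and Theorem~\ref{thm:gauss}(a) shows that some such restriction is unavoidable. As in earlier bounds, they involve the population risk and may depend on $d$.

The iterated logarithm in Theorem~\ref{thm:lower} and the width in Theorem~\ref{thm:width} are proved necessary for the mutual information. We do not prove that they are necessary for the generalization error, nor that the additive logarithm in Theorem~\ref{thm:width} is optimal. The losses in Theorems~\ref{thm:gen} and~\ref{thm:gauss}(a) are nonconvex and have large curvature near the initial point.

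\section{Conclusion}

Virtual noise can follow a data-dependent geometry without a cost proportional to the dimension, provided that the noise is skewed. For block-diagonal geometries the optimal price is \eqref{eq:kappa} up to constants. When only total variance matters, the price is governed by a Gaussian width. Whether typical training runs pay less than these worst-case prices remains open.

\appendix

\section{Proof of the Information Lower Bounds}\label{app:info}

\subsection{A Two-Step Instance}\label{app:two}

Let $X$ be a centered, finitely supported random vector, and let $\Sigma(X)\succ0$. Take data with the law of $X$ and the loss $\ell(w,z)=-\langle z,w\rangle\chi(w)$. Here $\chi$ is smooth, compactly supported, and equal to one on a large ball. Then $L\equiv0$.

Start at $W_1=0$ and take two steps on the example $Z_1=X$, with $\eta_1+\eta_2=1$. This gives $W_3=X$. Let $\Sigma_1$ be deterministic and let $\Sigma_2=\Sigma(X)$, which is predictable. As $\eta_1\to0$, the energy tends to $U_*=\E\|X\|^2_{\Sigma(X)^{-1}}$. We fix $\eta_1>0$ so that $U_*/2\le U\le2U_*$.

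In the next two subsections, $X$ has i.i.d.\ coordinates, $\Sigma_1=I$, and $\Sigma(X)$ is diagonal. Its entry $\sigma_j^2$ is $K$ if $X_j\ne0$ and $1$ otherwise. For any virtual noise, $Y=\wtW_3$ satisfies
\[
\E[Y_j\mid X_j]=X_j,\qquad \operatorname{Var}(Y_j\mid X_j)\le2\sigma_j^2
\]
by \eqref{eq:moments}. Independence of the $X_j$ gives
\begin{equation}\label{eq:super}
I(\wtW_3;S)\ge I(Y;X)\ge\sum_{j=1}^dI(X_j;Y_j).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first obtain the iterated logarithm. The input will use $M$ separated scales. The output has bounded variance, so it cannot supply many decoys at all of them.

\emph{Step 1: The input.} Let $M=\lfloor\log d/(2\log(40K))\rfloor\ge1$. For $1\le s\le M$ put
\[
a_s=(40K)^{-(s-1)},\qquad u_s=a_s^2/K,\qquad p_s=a_M^2/(2Ka_s^2).
\]
Then $\sum_sp_s\le1/K$. Let $X_j=\pm a_s$ with probability $p_s/2$ each, and let $X_j=0$ otherwise. The products $p_su_s$ are all equal. Their sum $\bar u=Ma_M^2/(2K^2)$ satisfies $U_*=d\bar u\ge1$, because $d\ge(40K)^{2M}$.

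Fix $j$, and let $Q$ be the law of $Y_j$. It is centered, and $\E Y_j^2\le\E X_j^2+2\E\sigma_j^2\le5$. Let $\tau_s$ be the integral of $y^2$ under $Q$ over the shell $1/a_s<|y|\le40K/a_s$. The shells are disjoint, so $\sum_s\tau_s\le5$. Put $\zeta=\min\{K,\log(KM)\}\ge1$.

\emph{Step 2: One scale.} Let $P$ be the law of $Y_j$ given $X_j=a_s$. It has mean $a_s$ and second moment at most $3K$. Set $r=40K/a_s$, $f(y)=y\mathbf 1\{|y|\le r\}$ and $\theta=\zeta/r$. Then
\[
\E_Pf-\E_Qf\ge a_s-\frac{3K+5}{r}\ge\frac{a_s}2 .
\]
For $|y|\le1/a_s$ we have $|\theta y|\le1$, so $e^{\theta y}-1-\theta y\le\theta^2y^2$. On the shell, $|\theta y|\le\zeta$. Since $(e^t-1-t)/t^2$ is increasing, the same expression is at most $y^2e^\zeta/r^2$ there. Therefore
\[
\log\E_Qe^{\theta f}\le\theta\,\E_Qf+5\theta^2+\tau_se^\zeta/r^2 .
\]
The Donsker--Varadhan inequality, with $\zeta\le K$ and $e^\zeta\le KM$, yields
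\[
\KL(P\|Q)\ge u_s\Bigl(\frac{\zeta}{80}-\frac{\zeta^2}{320K}-\frac{\tau_se^\zeta}{1600K}\Bigr)\ge u_s\Bigl(\frac{3\zeta}{320}-\frac{M\tau_s}{1600}\Bigr).
\]
The same bound holds given $X_j=-a_s$, using $-f$.

\emph{Step 3: Summation.} Since $p_su_s=\bar u/M$,
\[
I(X_j;Y_j)\ge\bar u\Bigl(\frac{3\zeta}{320}-\frac1{320}\Bigr)\ge\frac{\zeta\bar u}{160}.
\]
For $K\ge K_0$ we have $KM\ge K\log d/(4\log(40K))\ge\log d$. By \eqref{eq:super},
\begin{equation}\label{eq:lil}
I(\wtW_T;S)\ge\frac{U}{320}\min\{K,\log\log d\}.
\end{equation}

\emph{Step 4: The block term.} On the instance of Theorem~\ref{thm:gen} with $k=1$, every virtual noise has $\gen(\wtW_T,S)\ge3/10$. By \eqref{eq:xr} with $R=1$,
\begin{equation}\label{eq:blockterm}
I(\wtW_T;S)\ge9n/200\ge c\,U\,b\log(1+K/b).
\end{equation}
Both instances have $T\le d$, $U\ge1/2$ and $(b,K)$-structured budgets. For $T\le d$,
\[
\kappa(b,K,dT)\le C\max\bigl\{\min\{K,\log\log d\},\ b\log(1+K/b)\bigr\}.
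\]
Use \eqref{eq:lil} or \eqref{eq:blockterm}, according to which term is larger. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}(b)}

Let $X_j$ be $0$ with probability $1/2$ and $\pm1$ with probability $1/4$ each. Then $U_*=d/(2K)\ge1$ and $U\le d/K$. Let $P_0$ and $P_1$ be the laws of $Y_j$ given $X_j=0$ and $X_j=1$. They are symmetric about $0$ and $1$, and $P_0$ has variance at most $2$. For $f(y)=\sin((y-1)/2)$,
\[
\E_{P_1}f=0,\qquad \E_{P_0}f=-\sin(\tfrac12)\,\E_{P_0}\cos(y/2)\le-\tfrac34\sin(\tfrac12)<-\tfrac13 .
\]
So their total variation distance is at least $1/6$. With $Q$ the law of $Y_j$, Pinsker's inequality and the triangle inequality give
\[
I(X_j;Y_j)\ge\tfrac14\bigl(\KL(P_0\|Q)+\KL(P_1\|Q)\bigr)\ge\tfrac1{144}.
\]
Now apply \eqref{eq:super}. \qed

\section{Proof of the Generalization Lower Bounds}\label{app:gen}

\subsection{A One-Pass Instance}

We identify $\R^{d'}$ with the span of the first $d'$ coordinates of $\R^d$.

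\begin{lemma}\label{lem:gadget}
Let $n\ge2$, $N\ge2^{n+1}$, $d'<d$ and $\alpha>0$. Let $A_1,\dots,A_N$ be disjoint compact subsets of $\R^{d'}\setminus\{0\}$, with $\pm x_s\in A_s$. Let $\Sigma^{(s)}\succeq I_d$. There are an instance of one-pass SGD, with $|\ell|\le1$ and $T=n+1$, and an index $s_*$ determined by $Z_1,\dots,Z_{n-1}$, such that:
\begin{enumerate}
\item[(i)] the first $d'$ coordinates of $W_T$ equal $\pm x_{s_*}$, and $F$ is constant on $A_{s_*}\times\R^{d-d'}$;
\item[(ii)] $\gen(W_T,S)\ge2/5$;
\item[(iii)] the budget is $\Sigma_t=I/n$ for $t<n$ and $\Sigma_n=\Sigma^{(s_*)}$, and $0\le U-\E\|x_{s_*}\|^2_{\Sigma_n^{-1}}\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let an example $z=(z_0,z')$ be uniform on $\{\pm1\}\times\{\pm1\}^N$, where $z'=(z_1,\dots,z_N)$. Let $s_*$ be the first $s\in\{1,\dots,N\}$ minimizing $\sum_{i<n}Z_{i,s}$. The first $n-1$ steps will record the examples in the last coordinate. The final step will move to $\pm x_{s_*}$.

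Choose smooth functions $\varphi_s:\R^{d'}\to[0,1]$, equal to one on $A_s$, with disjoint compact supports avoiding the origin. Regard them as functions on $\R^d$. Choose small reals $\gamma_{t,z'}$, for $t<n$, that are linearly independent over $\mathbb Q$. To each history $(z^{(1)},\dots,z^{(t-1)})$ with $1\le t\le n$, assign the site
\[
-\sum_{i<t}z^{(i)}_0\,\gamma_{i,(z^{(i)})'}\;e_d .
\]
Different histories have different sites, and no site lies in the support of a $\varphi_s$.

Place small disjoint balls around these finitely many sites, away from those supports. Let $\psi(\cdot,z')$ be smooth, supported in the balls and bounded by one, with the following gradients. At a site of time $t<n$ the gradient is $\gamma_{t,z'}e_d$. At a site of time $n$ it is $x_{s_*}$, with $s_*$ computed from that site's history. Affine functions multiplied by sufficiently narrow cutoffs have these properties. Define
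\[
\ell(w,z)=z_0\,\psi(w,z')+\sum_{s=1}^Nz_s\varphi_s(w).
\]
Then $|\ell|\le1$ and $L\equiv0$.

Run SGD from $0$ with unit steps, using $Z_t$ at step $t$. By induction, $W_t$ is the site of $(Z_1,\dots,Z_{t-1})$ for $t\le n$, and $W_T=W_n-Z_{n,0}x_{s_*}$. On $A_{s_*}\times\R^{d-d'}$ we have $F=-\frac1n\sum_{i\le n}Z_{i,s_*}$. This proves (i). Taking the $\gamma_{t,z'}$ small enough proves (iii).

Some $s$ has $Z_{i,s}=-1$ for all $i<n$, except with probability $(1-2^{1-n})^N\le e^{-4}$. Also $\E Z_{n,s_*}=0$. Hence $\gen(W_T,S)\ge\frac{n-1}n(1-2e^{-4})\ge2/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

\emph{Step 1: Directions.} We choose $\beta\le K$ and unit vectors $a_1,\dots,a_M\in\R^\beta$ with
\[
\|a_s\pm a_{s'}\|\ge\theta:=\sqrt{\beta/K}\qquad(s\ne s').
\]
If $b=1$, take $\beta=M=\lfloor K\rfloor$ and the standard basis. If $b\ge2$, take $\beta=\min\{b,\lfloor K/4\rfloor\}$. A spherical cap of Euclidean radius $\theta$ has normalized measure at most $\theta^{\beta-1}/2$, so a greedy choice gives $M=\lceil\theta^{-(\beta-1)}\rceil$ such vectors.

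In the second case $\log M\ge\frac\beta4\log(K/\beta)$, with $K/\beta\ge4$. Either $\beta=b$, or $\beta\ge K/8\ge\frac18b\log(1+K/b)$. In all cases, for $K\ge K_0$,
\[
\log M\ge c\,b\log(1+K/b),\qquad 12\le\log_2M\le K .
\]

\emph{Step 2: Disjoint ellipsoids.} Put
\[
y_s=80\sqrt K\,a_s,\qquad q_s(v)=\frac1{400}\Bigl(\frac{\langle v,a_s\rangle^2}{K}+\frac{\|v-\langle v,a_s\rangle a_s\|^2}{\beta}\Bigr),
\]
and $E_s=\{\pm y_s+v:q_s(v)\le1\}$. A point of $E_s$ has a component of length at least $60\sqrt K$ along $a_s$, and of length at most $20\sqrt\beta$ orthogonal to it. Its direction is therefore within $\theta/3$ of $a_s$ or $-a_s$. So the sets $E_s$ are disjoint and avoid the origin.

\emph{Step 3: Products.} A Hamming ball of radius $k/2$ in $\{1,\dots,M\}^k$ has at most $2^kM^{k/2}$ points. A greedy choice thus gives a code $\mathcal C$ with pairwise distances greater than $k/2$ and $|\mathcal C|\ge M^{k/4}$. For $\mathbf s=(s_1,\dots,s_k)\in\mathcal C$ define, in $\R^{k\beta}$,
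\[
x_{\mathbf s}=(y_{s_1},\dots,y_{s_k}),\qquad
A_{\mathbf s}=\Bigl\{\pm x_{\mathbf s}+v:\ \sum_{i=1}^kq_{s_i}(v_i)\le k/4\Bigr\}.
\]
If $w\in A_{\mathbf s}$, then $w_i\in E_{s_i}$ for all but at most $k/4$ indices $i$. Hence the compact sets $A_{\mathbf s}$ avoid the origin. They are disjoint, since a common point would force two codewords to agree in at least $k/2$ places.

Let $\Sigma^{(\mathbf s)}$ equal $I+(K-1)a_{s_i}a_{s_i}^\top$ on the $i$th group of $\beta$ coordinates, and the identity on the remaining coordinates. Apply Lemma~\ref{lem:gadget} with $d'=k\beta$, $\alpha=1$ and $n=\lfloor\log_2|\mathcal C|\rfloor-1\ge2$. The budget is $(b,K)$-structured; for $b=1$ it is diagonal. We obtain $n\ge ck\log M$, $T\le kK\le d$ and $6400k\le U\le6400k+1$.

\emph{Step 4: The penalty.} Let $\mathbf s$ be the selected codeword. Since $\Sigma_{1:T}\preceq2\Sigma^{(\mathbf s)}$, equation \eqref{eq:moments} gives
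\[
\E\Bigl[\sum_{i=1}^kq_{s_i}(\xi_{T,i})\Bigm|\cH\Bigr]\le\frac{2k}{400}\Bigl(1+\frac{\beta-1}\beta\Bigr)\le\frac k{100}.
\]
By Markov's inequality, $\wtW_T$ lies outside $A_{\mathbf s}\times\R^{d-d'}$ with probability at most $1/25$. Since $|F|\le1$, Lemma~\ref{lem:gadget}(i) gives $\cR\le2/25$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}(a)}

Use $n+1$ groups of $k=\lceil C\log(n/\alpha)\rceil$ coordinates, and one extra coordinate. For $\mathbf s\in\{1,2\}^{n+1}$, let $\Sigma^{(\mathbf s)}$ equal $s_iI$ on group $i$ and $1$ on the extra coordinate. Let the $x_{\mathbf s}$ be distinct, sufficiently small, positive multiples of $e_1$. With $\nu=(n-1)/n$, put
\[
A_{\mathbf s}=\{\pm x_{\mathbf s}\}\cup\Bigl\{w:\ \bigl|\|w_i\|^2/k-s_i-\nu\bigr|\le\tfrac13\text{ for every group }i\Bigr\}.
\]
These sets are compact and disjoint, and avoid the origin. Lemma~\ref{lem:gadget} gives an instance with $\gen(W_T,S)\ge2/5$ and $U\le\alpha$.

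Let $\mathbf s$ be the selected index. Given $\cH$, the Gaussian vector $\xi_T$ has covariance $(s_i+\nu)I$ on group $i$. By chi-square concentration and a union bound, $\wtW_T\in A_{\mathbf s}\times\R$ except with probability $2(n+1)e^{-ck}\le\alpha/2$. Hence $\cR\le\alpha$. \qed

\section{Proof of the Gaussian-Width Theorem}\label{app:width}

Write $\omega=\omega(\cS)$, and let
\[
\mathcal V=\{v:\ \|v\|^2_{\Sigma^{-1}}\le1/\Tr\Sigma\text{ for some }\Sigma\in\cS\}.
\]
This set lies in the unit ball, and $\E\sup_{v\in\mathcal V}\langle g,v\rangle=\omega$. Diagonalizing one $\Sigma$ and using concavity of the square root gives $\omega\ge\sqrt{2/\pi}$.

\subsection{Upper Bound}

\emph{Step 1: An unbiased description of a point of $\mathcal V$.} The majorizing measure theorem \cite[Chapter~2]{talagrand} gives sets $\mathcal V_k\subset\mathcal V$, with $|\mathcal V_0|=1$ and $|\mathcal V_k|\le2^{2^k}$, such that
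\[
\sup_{v\in\mathcal V}\sum_{k\ge0}2^{k/2}\operatorname{dist}(v,\mathcal V_k)\le C\omega .
\]
After enlarging $C$, we may take $\mathcal V_0=\{0\}$. Let $\pi_k(v)$ be a nearest point of $\mathcal V_k$, with ties broken in a fixed order, and let $D_k=\pi_k(v)-\pi_{k-1}(v)$. Then $v=\sum_{k\ge1}D_k$ and $\sum_{k\ge1}2^{k/2}\|D_k\|\le\gamma$, where $\gamma=C'\omega$ does not depend on $v$.

Keep each $k$ independently with probability $p_k=\min\{1,\gamma2^{-k/2}\|D_k\|\}$. Let $\widehat v$ be the sum of $D_k/p_k$ over the kept indices. Since $\sum_kp_k2^k\le\gamma^2$, finitely many are kept almost surely. We have $\E\widehat v=v$ and
\[
\E\|\widehat v\|^2\le\|v\|^2+\sum_{k:\,0<p_k<1}\frac{\|D_k\|^2}{p_k}\le1+\frac1\gamma\sum_k2^{k/2}\|D_k\|\le2 .
\]
The list of kept pairs $(k,D_k)$ determines $\widehat v$, because $p_k$ is a function of the pair.

Let $q$ be the law on lists that includes each $k\ge1$ independently with probability $2^{-k}$, paired with a uniform element of $\mathcal V_k-\mathcal V_{k-1}$. Then
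\begin{equation}\label{eq:length}
\E\log\frac1{q(\text{list})}\le\sum_{k\ge1}\log\frac1{1-2^{-k}}+\sum_{k\ge1}p_k(k+2^{k+1})\log2\le2+3\gamma^2 .
\end{equation}

\emph{Step 2: Arbitrary increments.} By scaling, assume $\rho_t=1$. Given $(x,\Sigma)$, let $u=\|x\|^2_{\Sigma^{-1}}$. Let $s$ be the power of two with $\frac12\Tr\Sigma<s\le\Tr\Sigma$. It has at most $\log_2(2K)$ possible values. Let $j\ge0$ be the least integer with $\lambda:=2^j/T\ge2u$. Then $\lambda\le4u+1/T$, and $v=x/\sqrt{\lambda s}$ lies in $\mathcal V$.

Draw $N$ from the Poisson law with mean $2\lambda$, and draw independent copies $\widehat v_1,\dots,\widehat v_N$. Let $P^t_{x,\Sigma}$ be the law of
\[
\sqrt{\frac{s}{4\lambda}}\,\sum_{i=1}^N\widehat v_i .
\]
Its mean is $x$, and its total variance is $\frac s2\E\|\widehat v\|^2\le\Tr\Sigma$.

\emph{Step 3: Relative entropy.} The output is a function of a description. The description is empty if $N=0$, and otherwise consists of $s$, $j$, $N$ and the $N$ lists. Define a reference law on descriptions as follows. It is empty with probability $1-1/(2T)$. Otherwise $s$ is uniform, $j\ge0$ has probability $2^{-j-1}$, $N\ge1$ has probability $2^{-N}$, and the lists are independent with law $q$. Let $Q_t$ be the resulting output law.

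On a countable set, relative entropy is at most cross-entropy. Data processing and \eqref{eq:length} therefore give
\begin{align*}
\KL(P^t_{x,\Sigma}\|Q_t)
&\le\frac1T+\min\{1,2\lambda\}\log\bigl(4T^2\lambda\log_2(2K)\bigr)+2\lambda(\log2+2+3\gamma^2)\\
&\le C\lambda\bigl(\omega^2+\log(T\log_2(2K))\bigr).
\end{align*}
The last line uses $1/T\le\lambda$ and $\min\{1,2\lambda\}\log\lambda\le\lambda$. Since $\lambda\le4u+1/T$, Lemma~\ref{lem:chain} proves part (a). \qed

\subsection{Lower Bound}

Consider the vectors $v$ with $\|v\|_{\Sigma^{-1}}=1$ for some $\Sigma\in\cS$ of trace one. This set also has Gaussian width $\omega$. By monotone convergence, it has a finite symmetric subset of width at least $\omega/2$. Let $X$ maximize $\langle g,\cdot\rangle$ on that subset, and let $\Sigma(X)$ be an associated matrix. The maximizer is almost surely unique, so $X$ is centered.

Use the instance of Appendix~\ref{app:two}, with any $\Sigma_1\in\cS$ of trace one. Then $U\le2$. For any trace noise, $Y=\wtW_3$ satisfies $\E[Y\mid X]=X$ and $\E\|Y\|^2\le3$. Adjoin $g$ with its conditional law given $X$, conditionally independent of everything else. Then
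\[
\E\langle g,Y\rangle=\E\langle g,X\rangle\ge\omega/2 .
\]
We finish with a standard decoupling step; see, for example, \cite[Lemma~1]{khribch}. The function $\exp(\theta\langle g,y\rangle-\theta^2\|y\|^2/2)$ has mean one under the product of the marginals. By data processing and the Donsker--Varadhan inequality,
\[
I(Y;S)\ge I(Y;g)\ge\sup_{\theta>0}\Bigl(\frac{\theta\omega}2-\frac{3\theta^2}2\Bigr)=\frac{\omega^2}{24}.
\]
Since $1+U\le3$, part (b) follows. \qed

\begin{thebibliography}{99}\small

\bibitem{balle} B.~Balle, J.~Bell, A.~Gasc\'on, K.~Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

\bibitem{daniely} A.~Daniely, E.~Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.

\bibitem{duchi} J.~Duchi, E.~Hazan, Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR 12, 2011.

\bibitem{gupta} V.~Gupta, T.~Koren, Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.

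\bibitem{haghifam} M.~Haghifam, B.~Rodr\'iguez-G\'alvez, R.~Thobaben, M.~Skoglund, D.~M.~Roy, G.~K.~Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. ALT, 2023.

\bibitem{khribch} E.~M.~Khribch, B.-E.~Ch\'erief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

\bibitem{kingma} D.~P.~Kingma, J.~Ba. Adam: A method for stochastic optimization. ICLR, 2015.

\bibitem{livni} R.~Livni. Information theoretic lower bounds for information theoretic upper bounds. NeurIPS, 2023.

\bibitem{neu} G.~Neu, G.~K.~Dziugaite, M.~Haghifam, D.~M.~Roy. Information-theoretic generalization bounds for stochastic gradient descent. COLT, 2021. arXiv:2102.00931.

\bibitem{nikolov} A.~Nikolov, H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

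\bibitem{parto} M.~Partohaghighi. Information-theoretic generalization bounds for stochastic gradient descent with predictable virtual noise. arXiv:2605.00064, 2026.

\bibitem{peng} Z.~Peng, J.~Zhang, Y.~Wang, L.~Qi, Y.~Shi, Y.~Gao. Leveraging flatness to improve information-theoretic generalization bounds for SGD. ICLR, 2025. arXiv:2601.01465.

\bibitem{pensia} A.~Pensia, V.~Jog, P.-L.~Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.

\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. S\'eminaire d'Analyse Fonctionnelle, 1980--1981.

\bibitem{rhee} C.-H.~Rhee, P.~W.~Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research 63, 2015.

\bibitem{russo} D.~Russo, J.~Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

\bibitem{sefid} M.~Sefidgaran, A.~Gohari, G.~Richard, U.~\c{S}im\c{s}ekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. COLT, 2022.

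\bibitem{shalev} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, K.~Sridharan. Learnability, stability and uniform convergence. JMLR 11, 2010.

\bibitem{talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer, 2021.

\bibitem{tsuzuku} Y.~Tsuzuku, I.~Sato, M.~Sugiyama. Normalized flat minima: Exploring scale invariant definition of flat minima for neural networks using PAC-Bayesian analysis. ICML, 2020. arXiv:1901.04653.

\bibitem{verdu} S.~Verd\'u. Spectral efficiency in the wideband regime. IEEE Transactions on Information Theory 48, 2002.

\bibitem{wang} Z.~Wang, Y.~Mao. On the generalization of models trained with SGD: Information-theoretic bounds and implications. ICLR, 2022. arXiv:2110.03128.

\bibitem{wangni} J.~Wangni, J.~Wang, J.~Liu, T.~Zhang. Gradient sparsification for communication-efficient distributed optimization. NeurIPS, 2018.

\bibitem{xu} A.~Xu, M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

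\end{thebibliography}
\end{document}
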